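# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One version of sliced inverse regression estimates $E(\mathrm{Cov}(x|y))$ by sorting the data on $y$ and averaging the sample covariance matrices of slices of $c$ observations. Zhu and Ng (1995) showed that this estimator is asymptotically normal. For fixed $c$ we give a short proof in which the only central limit theorem used is the one for i.i.d. vectors. Moving each slice to one point of an independent sorted sample reduces the estimation error to two independent i.i.d. averages and an explicit bias. This step needs only a finite fourth moment. The bias is negligible under Zhu and Ng's conditions on $E(x|y)$, with their tail condition imposed on both tails, and their condition on $\mathrm{Cov}(x|y)$ is not needed. Examples show that one tail does not suffice and that the printed covariance matrix must be corrected in dimension greater than one. Their theorem for growing $c$, again with both tails controlled, follows from the same bias bound and two variance bounds.

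*Key words and phrases:* Central limit theorem, concomitants of order statistics, coupling, dimension reduction, sliced inverse regression.

## 1. Introduction

Sliced inverse regression, introduced by Li (1991), looks for a few linear combinations of a predictor $x\in R^p$ that carry all its information about a real response $y$. The underlying model is

$$y=f(\beta_1^\top x,\ldots,\beta_K^\top x,e), \tag{1.1}$$

with $f$ unknown and the error $e$ independent of $x$. Under a linearity condition on the law of $x$, directions in the span of the $\beta_k$ can be found from an eigen analysis of

$$\Lambda=E(\mathrm{Cov}(x|y)) \tag{1.2}$$

relative to $\mathrm{Cov}(x)$. To estimate $\Lambda$, one sorts the sample on $y$, cuts it into slices of $c$ observations, and averages the within-slice covariance matrices. The limit theory of this estimator $\Lambda_n$ does not use (1.1).

Hsing and Carroll (1992) proved asymptotic normality for $c=2$ by means of a central limit theorem for conditionally independent variables. The main theorem of Zhu and Ng (1995) covers every fixed $c$, and their second theorem covers $c\to\infty$. They expand $\Lambda_n$ into four terms and show that three are negligible, using lemmas of Hsing and Carroll. They split the fourth into two dependent sums and apply the conditional limit theory, with a smoothness condition on $\mathrm{Cov}(x|y)$ to identify the variance.

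Related statistics built from overlapping neighbouring pairs have been studied by Gamboa, Gremaud, Klein and Lagnoux (2022), Lin and Han (2022) and Kroll (2024). The closest recent work is that of Chhaibi, Gamboa and Pellegrini (2026), who simplify these results by combining a martingale central limit theorem with a conditioning argument. For the rank estimator of a Sobol' index they obtain normality around an explicit bias without any smoothness, assuming, in our notation, that $x$ is bounded and $y$ has no atoms.

In this paper we prove Zhu and Ng's theorem by a coupling. We draw a fresh sample of responses, one for each slice, and sort it. All observations of the $h$th slice are then moved to the $h$th fresh response, keeping their noise. Once the fresh sample is unsorted, the moved slices are i.i.d., and they are independent of the original responses. One mean square bound shows that the move affects only the conditional mean of $\Lambda_n$, to first order. For fixed $c$ there are thus no cross terms to estimate, no conditional or martingale limit theorem, no Lindeberg condition, and no convergence of conditional variances to prove.

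Several ingredients are borrowed. Conditional independence of concomitants is classical (Yang (1977)). Writing them as functions of the order statistics and independent noise is a device used by Kroll (2024) and Chhaibi et al. (2026), among others. Replication at a common input is the pick-freeze design of sensitivity analysis (Janon et al. (2014)). Mean square approximation of a rank statistic by an independent sum is in the spirit of Hájek (1961), and we approximate by continuous functions as Stone (1977) does. Bounding the bias by the variation of $E(x|y)$ along the sample is the idea of Hsing and Carroll and of Zhu and Ng. The step we have not seen elsewhere is the coupling with an independent sorted sample.

## 2. Assumptions and Main Results

Let $(y_i,x_i)$, $i=1,\ldots,n$, be independent copies of $(y,x)$. Sort them so that $y_{(1)}\le\cdots\le y_{(n)}$, and let $x_{(i)}$ accompany $y_{(i)}$. The law of $y$ may have atoms; ties are broken by index or at random, without reference to the $x_i$. Let $n=cH$ with $c\ge2$, and write $(h,j)$ for the index $(c(h-1)+j)$. An incomplete last slice is treated at the end of Section 3.

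We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and vech for the vector of distinct entries of a symmetric matrix. The sample covariance matrix of the columns of $A=(a_1,\ldots,a_c)$ is

$$S(A)=\frac1{c-1}\sum_{j}(a_j-\bar a)(a_j-\bar a)^\top=\frac1{c(c-1)}\sum_{j<\ell}(a_j-a_\ell)(a_j-a_\ell)^\top. \tag{2.1}$$

Put $m(y)=E(x|y)$, $\varepsilon=x-m(y)$ and $V(y)=\mathrm{Cov}(x|y)$. The estimator, and the same statistic computed on the curve $m$, are

$$\Lambda_n=\frac1H\sum_{h=1}^H S(x_{(h,1)},\ldots,x_{(h,c)}),\qquad D_n=\frac1H\sum_{h=1}^H S\big(m(y_{(h,1)}),\ldots,m(y_{(h,c)})\big). \tag{2.2}$$

We use the two conditions on $m$ of Hsing and Carroll and of Zhu and Ng. First, $m$ has *total variation of order* $r$ if, for every $B>0$,

$$\sup_{-B\le t_1\le\cdots\le t_n\le B}\ \sum_{i=1}^{n-1}\|m(t_{i+1})-m(t_i)\|=o(n^r). \tag{2.3}$$

Second, $m$ satisfies the *tail condition of order* $q$ if there are $B_0>0$ and a non-decreasing $M:R\to R$ such that

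$$\|m(s)-m(t)\|\le|M(s)-M(t)|\quad\text{whenever } s,t\ge B_0\ \text{ or }\ s,t\le-B_0, \tag{2.4}$$

$$|M(t)|^qP(y>t)+|M(-t)|^qP(y<-t)\to0\quad\text{as }t\to\infty. \tag{2.5}$$

**Theorem 1.** *Let $c\ge2$ be fixed, and suppose that*

(i) $E\|x\|^4<\infty$.

*Then $\sqrt n\,\mathrm{vech}(\Lambda_n-\Lambda-D_n)$ converges in law to the centred normal distribution with covariance matrix*

$$\mathrm{Cov}(\mathrm{vech}(\varepsilon\varepsilon^\top))+\frac{\Omega}{c-1},\qquad \Omega_{ab,k\ell}=E\{V_{ak}(y)V_{b\ell}(y)+V_{a\ell}(y)V_{bk}(y)\}. \tag{2.6}$$

*Suppose also that*

(ii) *$m$ has total variation of order $1/4$;*

(iii) *$m$ satisfies the tail condition of order $4$.*

*Then $D_n=o_p(n^{-1/2})$, so $\sqrt n\,\mathrm{vech}(\Lambda_n-\Lambda)$ has the same limit.*

The last assertion is Theorem 1 of Zhu and Ng (1995) without their condition (iv) on the variation of $V$. It differs from their printed statement in two further places, and in both the printed statement needs amending.

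*The covariance matrix.* Their formula (2.7) has $2E\{V_{ab}V_{k\ell}\}$ in place of $\Omega_{ab,k\ell}$. The two agree for the variance of a diagonal entry, which is the case they calculate, but not in general. Let $x\sim N(0,I_2)$ be independent of $y$. Then $H(c-1)\Lambda_n$ is Wishart with $H(c-1)$ degrees of freedom, so the off-diagonal entry of $\sqrt n\Lambda_n$ has limiting variance $c/(c-1)$. This agrees with (2.6), whereas their formula gives $1$.

*The left tail.* They require (2.4) on both sides but display only the first term of (2.5). The second term cannot be omitted. Let $c=2$, let $x$ be $0$ or $1$ with equal probabilities, and let $y=-2J-x$, where $J$ is independent of $x$ and $P(J=k)\propto k^{-9/8}$ for $k\ge1$. Then $V=0$ and $m(t)=\sin^2(\pi t/2)$, and all the printed conditions hold with $M(t)=2t$. The number of $J_i$ exceeding $n^2$ is binomial with mean of exact order $n^{3/4}$. These $J_i$ are distinct except with probability at most $n^2\sum_{k>n^2}P(J=k)^2=O(n^{-1/2})$. When they are distinct, the corresponding observations come first, in an order determined by the $J_i$ alone, so their concomitants are independent fair coins. About half of the slices they fill have sample variance $1/2$. Hence $\sqrt n(\Lambda_n-\Lambda)\to\infty$ in probability.

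When the slices grow, the second term of (2.6) disappears. The next result is Theorem 2 of Zhu and Ng, with the same two-sided tail condition.

**Theorem 2.** *Suppose that, for some $q>4$ and $r>0$,*

(i) $E\|x\|^q<\infty$;

(ii) *$m$ has total variation of order $r$;*

(iii) *$m$ satisfies the tail condition of order $q$;*

(iv) *$c\to\infty$ and $c=O(n^\alpha)$, where $\alpha=\frac12-2\max\{r,1/q\}>0$.*

*Then $\sqrt n\,\mathrm{vech}(\Lambda_n-\Lambda)$ converges in law to the centred normal distribution with covariance matrix $\mathrm{Cov}(\mathrm{vech}(\varepsilon\varepsilon^\top))$.*

Under the full conditions of either theorem, the eigenvalues of $\Lambda_n$ are root $n$ consistent by Weyl's inequality. The delta method carries the normal limit over to each simple eigenvalue and its suitably signed unit eigenvector. For fixed $c$ it should be applied with (2.6).

## 3. Proofs

**Proof of Theorem 1.** Let $Q$ be the quantile function of $y$, and write $y_i=Q(u_i)$ with $u_i$ independent and uniform on $(0,1)$. Every probability kernel into $R^p$ can be realized as a measurable function of its argument and a uniform variable (Kallenberg (2002, Lemma 3.22)). So there is a measurable $G$ on the unit square such that, for uniform $\xi$, the vector $G(u,\xi)$ has the law of $x$ given $y=Q(u)$. Given the responses and their ordering, the $x_{(i)}$ are independent with these conditional laws. We may therefore assume that

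$$y_{(h,j)}=Q(u_{(h,j)}),\qquad x_{(h,j)}=G(u_{(h,j)},\xi_{hj}),$$

where the $\xi_{hj}$ are independent uniforms, independent of the $u_i$.

*The coupling.* Take uniforms $u_1^*,\ldots,u_H^*$, independent of each other and of everything else. Sort them and put

$$y^*_{(h)}=Q(u^*_{(h)}),\qquad x^*_{hj}=G(u^*_{(h)},\xi_{hj}).$$

Let $X_h$ and $X_h^*$ be the $p\times c$ matrices with columns $x_{(h,j)}$ and $x^*_{hj}$, and let $\mathcal F$ be generated by all the $u_i$ and $u_h^*$. The second form of (2.1) gives

$$E(\Lambda_n|\mathcal F)=\frac1n\sum_{i=1}^nV(y_i)+D_n,\qquad E(S(X_h^*)|\mathcal F)=V(y^*_{(h)}).$$

With $\Delta_h=S(X_h)-S(X_h^*)$ and $R_n=H^{-1}\sum_h\{\Delta_h-E(\Delta_h|\mathcal F)\}$, we obtain the identity

$$\Lambda_n-\Lambda-D_n=\frac1n\sum_{i=1}^n\{V(y_i)-\Lambda\}+\frac1H\sum_{h=1}^H\{S(X_h^*)-V(y^*_{(h)})\}+R_n. \tag{3.1}$$

*The two averages.* The first average depends only on the $u_i$, and the second only on the $u_h^*$ and $\xi_{hj}$, so they are independent. List the terms of the second in the original order of the $u_h^*$. This permutes the rows of $(\xi_{hj})$ independently of their values, so the rows remain i.i.d. and independent of the $u_h^*$. The terms are then i.i.d. copies of

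$$W=S(e_1,\ldots,e_c)-V(y)=\frac1c\sum_j\{e_je_j^\top-V(y)\}-\frac1{c(c-1)}\sum_{j<\ell}(e_je_\ell^\top+e_\ell e_j^\top), \tag{3.2}$$

where, given $y$, the $e_j$ are independent copies of $\varepsilon$. Here we used that $S$ is unchanged when $m(y)$ is subtracted from every column.

By the classical central limit theorem, $\sqrt n$ times the sum of the two averages has a centred normal limit, with covariance matrix $\mathrm{Cov}(\mathrm{vech}\,V(y))+c\,\mathrm{Cov}(\mathrm{vech}\,W)$. Given $y$, the summands in (3.2) are centred. They are also uncorrelated, because a product of entries from two different summands is linear in some $e_j$. Since $\mathrm{vech}(e_1e_2^\top+e_2e_1^\top)$ has covariance matrix $2\Omega$,

$$c\,\mathrm{Cov}(\mathrm{vech}\,W)=E\,\mathrm{Cov}(\mathrm{vech}(\varepsilon\varepsilon^\top)|y)+\frac{\Omega}{c-1}.$$

Adding $\mathrm{Cov}(\mathrm{vech}\,V(y))$ gives (2.6), by the law of total covariance.

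*The remainder.* Choose $(h,j)$ uniformly at random, independently of everything else, and put $Z=(u_{(h,j)},\xi_{hj})$ and $Z^*=(u^*_{(h)},\xi_{hj})$. A randomly chosen order statistic is a randomly chosen sample point, so both $Z$ and $Z^*$ are uniform on the unit square. The $i$th of $N$ uniform order statistics has mean $i/(N+1)$ and variance at most $1/N$. Hence both first coordinates are $h/H+o_p(1)$, and $Z-Z^*\to0$ in probability. For any continuous $G_0$ on the closed square,

$$\|G(Z)-G(Z^*)\|_{L^4}\le2\|G-G_0\|_{L^4([0,1]^2)}+\|G_0(Z)-G_0(Z^*)\|_{L^4}.$$

The last term tends to zero, as $G_0$ is bounded and uniformly continuous. By (i), $G$ belongs to $L^4$, where continuous functions are dense. Therefore

$$\delta_n:=\frac1n\sum_{h,j}E\|x_{(h,j)}-x^*_{hj}\|^4=E\|G(Z)-G(Z^*)\|^4\to0.$$

Now $S(A)=A\Pi A^\top/(c-1)$, where $\Pi$ is the centring projection, so

$$\|\Delta_h\|\le\|X_h-X_h^*\|\,(\|X_h\|+\|X_h^*\|).$$

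The average over $h$ of $E\|X_h-X_h^*\|^4$ is at most $c^2\delta_n$, and those of $E\|X_h\|^4$ and $E\|X_h^*\|^4$ are at most $c^2E\|x\|^4$. Given $\mathcal F$, the summands of $R_n$ are centred and independent, because they use different rows of $(\xi_{hj})$. By the Cauchy–Schwarz inequality,

$$nE\|R_n\|^2\le\frac cH\sum_{h=1}^HE\|\Delta_h\|^2\le4c^3(\delta_nE\|x\|^4)^{1/2}\to0.$$

With (3.1), this proves the first assertion.

*The bias.* We treat this for both theorems at once. Suppose that $E\|x\|^q<\infty$ for some $q\ge4$ and that (2.3)–(2.5) hold. We show that, for any sequence of slice sizes $c\ge2$,

$$\|D_n\|\le\mathrm{tr}\,D_n=o_p\big(c\,n^{2\max\{r,1/q\}-1}\big). \tag{3.3}$$

The inequality holds because $D_n$ is positive semidefinite. We shall use that, for identically distributed $z_i$ and $s>0$,

$$E|z_1|^s<\infty\quad\text{implies}\quad\max_{i\le n}|z_i|=o_p(n^{1/s}), \tag{3.4}$$

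since $nP(|z_1|^s>\eta n)\to0$ for every $\eta>0$.

Let $L_n=\sum_{i<n}\|m(y_{(i+1)})-m(y_{(i)})\|$, and let $L_{nh}$ be the sum of those steps that lie within slice $h$. By (2.1),

$$\mathrm{tr}\,D_n\le\frac1H\sum_hL_{nh}^2\le\frac cnL_n^2.$$

Put $M_n=\sup\{|M(t)|:y_{(1)}<t<y_{(n)}\}$, with $\sup\emptyset=0$. Steps within $[-B_0,B_0]$ contribute $o(n^r)$ to $L_n$, by (2.3). Steps within a tail, with both ends strictly between $y_{(1)}$ and $y_{(n)}$, contribute at most $2M_n$, by (2.4) and telescoping. At most four other steps are non-zero: those that cross $-B_0$ or $B_0$, leave the value $y_{(1)}$, or reach the value $y_{(n)}$. Thus

$$L_n\le o(n^r)+2M_n+8\max_i\|m(y_i)\|.$$

The last term is $o_p(n^{1/q})$ by Jensen's inequality and (3.4).

If $y_{(1)}<t<y_{(n)}$, then $P(y<t)\ge u_{(1)}$ and $P(y>t)\ge1-u_{(n)}$. Also $M$ is bounded on bounded sets. So by (2.5), for each $\eta>0$ there is a constant $C_\eta$ with

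$$M_n^q\le C_\eta+\eta\Big(\frac1{u_{(1)}}+\frac1{1-u_{(n)}}\Big).$$

The bracket is $O_p(n)$, since $P(u_{(1)}<s/n)\le s$ and likewise for $1-u_{(n)}$. As $\eta$ is arbitrary, $M_n=o_p(n^{1/q})$. Hence $L_n=o_p(n^{\max\{r,1/q\}})$, which proves (3.3). Taking $r=1/4$, $q=4$ and $c$ fixed gives $D_n=o_p(n^{-1/2})$. ∎

**Proof of Theorem 2.** By (3.3) and (iv), $\|D_n\|\le\mathrm{tr}\,D_n=o_p(n^{-1/2})$. Let $\bar m_h$ be the mean of $m(y_{(h,j)})$ over slice $h$. Substituting $x=m(y)+\varepsilon$ in (2.2) gives

$$\Lambda_n=\frac1n\sum_{i=1}^n\varepsilon_i\varepsilon_i^\top+D_n+(T_n+T_n^\top)-(U_n+U_n^\top),$$

where

$$T_n=\frac1{H(c-1)}\sum_{h,j}\{m(y_{(h,j)})-\bar m_h\}\varepsilon_{(h,j)}^\top,\qquad U_n=\frac1{n(c-1)}\sum_h\sum_{j<\ell}\varepsilon_{(h,j)}\varepsilon_{(h,\ell)}^\top.$$

Put $v=\mathrm{tr}\,V$, so that $Ev(y)^2\le E\|\varepsilon\|^4<\infty$. Given the responses, the residuals are independent and centred, so the summands of $T_n$ are orthogonal, as are those of $U_n$. By (3.4),

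$$nE(\|T_n\|^2\,|\,y_1,\ldots,y_n)\le\frac c{c-1}\,\mathrm{tr}\,D_n\,\max_iv(y_i)=o_p(n^{-1/2})\,o_p(n^{1/2})=o_p(1).$$

By the inequality $2ab\le a^2+b^2$,

$$nE\|U_n\|^2=\frac1{n(c-1)^2}\sum_h\sum_{j<\ell}E\{v(y_{(h,j)})v(y_{(h,\ell)})\}\le\frac{Ev(y)^2}{2(c-1)}\to0.$$

Chebyshev's inequality, applied conditionally in the first case, shows that $T_n$ and $U_n$ are $o_p(n^{-1/2})$. The classical central limit theorem for the $\varepsilon_i\varepsilon_i^\top$ finishes the proof. ∎

**An incomplete last slice.** If $c$ does not divide $n$, define $\Lambda_n$ and $D_n$ from the first $H=\lfloor n/c\rfloor$ slices. The point $Z$ then has density at most $n/(cH)\le2$, so the bounds above change only by constant factors. The averages of $V(y_i)$ and of $\varepsilon_i\varepsilon_i^\top$ now omit fewer than $c$ terms. By (3.4) this changes them by $o_p(cn^{2/q-1})$, which is $o_p(n^{-1/2})$ in both theorems, with $q=4$ in Theorem 1. Including the covariance matrix of the short slice, with any weight of order $c/n$, changes $\Lambda_n$ by $O(c/n)\max_i\|x_i\|^2$. This is again $o_p(n^{-1/2})$, so both theorems hold unchanged.
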